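# A short stability proof for the velocity and multiple line observer cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mateus, Lima, and Miraldo estimate 3D lines with an observer whose velocity input comes from a plane depth observer. This paper gives a short proof that the cascade is asymptotically stable, based on one differential inequality for a linear system. As in their analysis, the depths are positive, the velocity is bounded and satisfies a sign condition, the motion is persistently exciting, and the plane observer is exponentially stable. Excitation is meant in the usual integral sense, for signals with bounded derivative. The proof gives exponential convergence from any bounded set of initial line errors, provided the initial plane error is small enough. The same inequality proves that the plane observer is exponentially stable if its input is exciting, its gain satisfies an explicit bound, and the camera stays away from the plane. Examples show that pointwise excitation is not enough, and that the plane observer can be unstable for small gains.

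## I. Introduction

A moving camera with known velocity can recover depth with a nonlinear observer. Such observers are available for points [2], [3] and for lines [4]. Mateus, Lima, and Miraldo [1] treat $N$ lines in a Manhattan World, and obtain the velocity from the visual-inertial observer of Grabe et al. [5]. Their main result [1, Thm. 2] is the asymptotic stability of this cascade. It builds on the case of known velocity [1, Thm. 1].

The argument in [1] parallels that of Rodrigues et al. [6] for points. It computes second derivatives and applies Barbalat's lemma twice, and its convergence part is written out only for constant depths. For the cascade, the terms containing the velocity error are set aside because that error tends to zero. One of these terms is cubic in the depth error, so a complete proof must also exclude finite escape.

The linear system behind these observers is classical in adaptive control [7], [8]. The closest earlier proofs use strict Lyapunov functions [9]–[12], typically made of the energy, a cross term, and a time integral of the regressor. The cross term used below comes from that tradition. To the best of my recollection, terms cubic in a scalar regressor already occur in [9], [10], and no novelty is claimed for that device.

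The simplification rests on two observations. First, each observer has one unknown per feature. With a cubic cross term, the Lyapunov function then decays at a rate proportional to the fourth power of the regressor, and no integral term is needed. Second, along a given solution, the nonlinearity in the depth is just a nonnegative damping coefficient. One linear estimate therefore covers both observers, with constant or varying depths. No limit argument, excitation lemma, or cascade theorem is used.

Two hypotheses of [1] need to be made precise. Persistence of excitation is displayed there as pointwise positivity, whereas the standard integral condition is used here. Also, exponential stability of the plane observer is quoted there from [5], with no restriction on the positive gains. Here it is an explicit assumption, which Proposition 1 verifies under a gain condition. Sec. VI shows that the statements in [1] are false without these qualifications.

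## II. Background

This section recalls the two observers. Hats denote estimates and tildes denote errors, as in $\tilde\chi=\chi-\hat\chi$. The camera velocities are $\boldsymbol\nu$ and $\boldsymbol\omega$, and all signals are continuous.

A signal $\mathbf a(t)$ is called *persistently exciting* if $\mathbf a$ and $\dot{\mathbf a}$ are bounded and there are $L,\mu>0$ such that

$$\int_t^{t+L}\|\mathbf a\|^2\ge\mu\qquad\text{for all }t\ge0.\tag{1}$$

### A. The Line Observer

Let $\mathbf c$ be the Cayley parameters of the Manhattan frame. Line $i$ has unit direction $\mathbf d_i$, unit moment $\mathbf n_i$, and inverse depth $\chi_i$. The vector $\boldsymbol\tau_i\in\mathbb R^2$ holds the coordinates of $\mathbf n_i$ along the two axes of the frame orthogonal to the line. The model of [1] is

$$\dot{\mathbf c}=\mathbf Q\boldsymbol\omega,\qquad \dot{\boldsymbol\tau}_i=\mathbf T_i^T\boldsymbol\nu\,\chi_i,\qquad \dot\chi_i=\mathbf X_i^T\boldsymbol\nu\,\chi_i^2,\tag{2}$$

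where $\mathbf Q,\mathbf T_i,\mathbf X_i$ depend only on measured quantities. Specifically, $\mathbf X_i=\mathbf n_i\times\mathbf d_i$ and $\mathbf T_i=\mathbf n_i\mathbf q_i^T$, where $\mathbf q_i$ holds the coordinates of $\mathbf X_i$ along the same two axes. Thus $\|\mathbf X_i\|=\|\mathbf T_i\|=1$.

With velocity input $\hat{\boldsymbol\nu}$ and positive gains, the observer is

$$\begin{aligned}
\dot{\hat{\mathbf c}}&=\mathbf Q\boldsymbol\omega+k_c\tilde{\mathbf c},\\
\dot{\hat{\boldsymbol\tau}}_i&=\mathbf T_i^T\hat{\boldsymbol\nu}\,\hat\chi_i+k_{\tau_i}\tilde{\boldsymbol\tau}_i,\\
\dot{\hat\chi}_i&=\mathbf X_i^T\hat{\boldsymbol\nu}\,\hat\chi_i^2+k_{\chi_i}\hat{\boldsymbol\nu}^T\mathbf T_i\tilde{\boldsymbol\tau}_i.
\end{aligned}\tag{3}$$

Its error is $\boldsymbol\xi=(\tilde{\mathbf c},\tilde{\boldsymbol\tau}_1,\tilde\chi_1,\dots,\tilde{\boldsymbol\tau}_N,\tilde\chi_N)$.

### B. The Plane Observer

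Consider a plane with unit normal $\mathbf m$ at distance $\rho$, so that $\dot\rho=\boldsymbol\nu^T\mathbf m$. The observer of [5] estimates $\mathbf s=\boldsymbol\nu/\rho$ and $\psi=1/\rho$, and returns $\hat{\boldsymbol\nu}=\hat{\mathbf s}/\hat\psi$. Subtracting [1, (5)] from [1, (4)] shows that its error $\mathbf y=(\tilde{\mathbf s},\tilde\psi)$ obeys the linear system

$$\dot{\tilde{\mathbf s}}=-k_s\tilde{\mathbf s}+\boldsymbol\Omega^T\tilde\psi,\qquad
\dot{\tilde\psi}=-(\mathbf s^T\mathbf m)\tilde\psi-k_\rho\boldsymbol\Omega\tilde{\mathbf s}.\tag{4}$$

Here $k_s,k_\rho>0$, and $\boldsymbol\Omega^T$ is the camera acceleration computed from the inertial readings.

## III. A Decay Estimate

Both observers will be reduced to the system $\dot{\mathbf x}=\mathbf A(t)\mathbf x$, with $\mathbf x=(\mathbf u,z)\in\mathbb R^n\times\mathbb R$, given by

$$\dot{\mathbf u}=-k(t)\mathbf u+\mathbf a(t)z,\qquad \dot z=-\mathbf a(t)^T\mathbf u-\delta(t)z.\tag{5}$$

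Let $\boldsymbol\Phi(t,t_0)$ be its transition matrix.

**Lemma 1.** *Suppose that, for some $M\ge1$, we have $\|\mathbf a\|,\|\dot{\mathbf a}\|\le M$, $\;1/M\le k\le M$, and $0\le\delta\le M$. Then, for $t\ge t_0\ge0$,*

$$\|\boldsymbol\Phi(t,t_0)\|\le2\exp\Big(-\frac1{32M^5}\int_{t_0}^t\|\mathbf a\|^4\Big).\tag{6}$$

*If (1) also holds, then $\|\boldsymbol\Phi(t,t_0)\|\le Ke^{-\lambda(t-t_0)}$, where $K,\lambda>0$ depend only on $M,L,\mu$.*

*Proof.* Put $V=\|\mathbf x\|^2$, $\;\mathbf h=\|\mathbf a\|^2\mathbf a$, and $U=z\,\mathbf h^T\mathbf u$. Then

$$\dot V=-2k\|\mathbf u\|^2-2\delta z^2\le-\tfrac2M\|\mathbf u\|^2.$$

Since $\|\mathbf h\|\le M\|\mathbf a\|^2$ and $\|\dot{\mathbf h}\|\le3M\|\mathbf a\|^2$,

$$\begin{aligned}
\dot U&=\|\mathbf a\|^4z^2+z\big(\dot{\mathbf h}-(k+\delta)\mathbf h\big)^T\mathbf u-\|\mathbf a\|^2(\mathbf a^T\mathbf u)^2\\
&\ge\|\mathbf a\|^4z^2-\big(\|\mathbf a\|^2|z|\big)\big(5M^2\|\mathbf u\|\big)-M^4\|\mathbf u\|^2\\
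&\ge\tfrac12\|\mathbf a\|^4V-14M^4\|\mathbf u\|^2.
\end{aligned}$$

The last step uses $pq\le(p^2+q^2)/2$ and $z^2=V-\|\mathbf u\|^2$.

As $|U|\le M^5V$, the function $W=7M^5V-U$ lies between $6M^5V$ and $8M^5V$. The terms in $\|\mathbf u\|^2$ cancel in the bound on its derivative, leaving

$$\dot W\le-\tfrac12\|\mathbf a\|^4V\le-\frac{\|\mathbf a\|^4}{16M^5}\,W.$$

Integration gives (6). Under (1), the Cauchy–Schwarz inequality gives $\int\|\mathbf a\|^4\ge\mu^2/L$ over every interval of length $L$, which proves the last claim. ∎

## IV. Line Estimation with Known Velocity

The analysis of (3) uses two assumptions, for $i=1,\dots,N$.

**Assumption 1.** *The line depths are positive. Moreover, $\mathbf X_i^T\boldsymbol\nu\le0$ when $\hat\chi_i>0$, and $\mathbf X_i^T\boldsymbol\nu=0$ when $\hat\chi_i\le0$.*

**Assumption 2.** *The velocity $\boldsymbol\nu$ is bounded, and $\mathbf T_i^T\boldsymbol\nu$ is persistently exciting.*

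Assumption 1 is taken from [1]. It involves the estimates, so here, as there, the theorems concern the solutions along which it holds. The boundedness required by Assumption 2 is also used in [1], whose equation (23) treats $\boldsymbol\nu$, $\dot{\boldsymbol\nu}$, and $\dot{\mathbf T}_i$ as bounded.

We have $\dot{\tilde{\mathbf c}}=-k_c\tilde{\mathbf c}$, and the errors of different lines do not interact. It is therefore enough to study one line, whose index we drop. Set $\kappa=\sqrt{k_\chi}$ and

$$\mathbf u=\kappa\tilde{\boldsymbol\tau},\quad z=\tilde\chi,\quad \mathbf a=\kappa\mathbf T^T\boldsymbol\nu,\quad k=k_\tau,\quad \delta=-\mathbf X^T\boldsymbol\nu\,(\chi+\hat\chi).$$

Subtracting (3) from (2), with $\hat{\boldsymbol\nu}=\boldsymbol\nu-\tilde{\boldsymbol\nu}$, gives

$$\dot{\mathbf x}=\mathbf A(t)\mathbf x+\mathbf p,\qquad
\mathbf p=\begin{bmatrix}\kappa\hat\chi\,\mathbf T^T\tilde{\boldsymbol\nu}\\ \hat\chi^2\,\mathbf X^T\tilde{\boldsymbol\nu}+\kappa\,\tilde{\boldsymbol\nu}^T\mathbf T\mathbf u\end{bmatrix}.\tag{7}$$

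Here $\delta$ is evaluated along the solution under study and regarded as a function of time. By Assumption 1, $\chi$ is positive and nonincreasing, and $\delta\ge0$. Hence

$$\mathbf x^T\mathbf A\mathbf x\le0,\qquad|\hat\chi|\le\chi(0)+\|\mathbf x\|,\qquad 0\le\delta\le\|\boldsymbol\nu\|\big(2\chi(0)+\|\mathbf x\|\big).\tag{8}$$

**Theorem 1.** *Let $\hat{\boldsymbol\nu}=\boldsymbol\nu$. Under Assumptions 1 and 2, the equilibrium $\boldsymbol\xi=\mathbf 0$ is stable, and $\boldsymbol\xi$ tends to zero exponentially from every initial value.*

*Proof.* Since $\mathbf p=\mathbf 0$, (8) shows that $\|\mathbf x\|$ is nonincreasing. This gives stability, existence for all $t\ge0$, and a bound on $\delta$. Lemma 1 then gives exponential decay. ∎

By (6), the errors still tend to zero if (1) is weakened to $\int_0^\infty\|\mathbf T_i^T\boldsymbol\nu\|^4=\infty$ for each $i$.

## V. Line Estimation with Estimated Velocity

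Now let $\hat{\boldsymbol\nu}=\hat{\mathbf s}/\hat\psi$. A velocity error generally moves $\boldsymbol\xi$ away from zero, so stability of the cascade refers to the joint error $(\boldsymbol\xi,\mathbf y)$.

**Assumption 3.** *The distance $\rho$ is positive, and (4) is exponentially stable: $\|\mathbf y(t)\|\le C_0e^{-2\beta t}\|\mathbf y(0)\|$ for some $C_0,\beta>0$.*

This is the property that [1] quotes from [5]. A sufficient condition for it is proved after the main theorem.

**Theorem 2.** *Let Assumptions 1–3 hold. For every $R>0$ there are $\varepsilon,C,\lambda>0$ such that, if $\|\boldsymbol\xi(0)\|\le R$ and $\|\mathbf y(0)\|\le\varepsilon$, the solution of the cascade exists for all $t\ge0$ and*

$$\|\boldsymbol\xi(t)\|\le Ce^{-\lambda t}\big(\|\boldsymbol\xi(0)\|+\|\mathbf y(0)\|\big).\tag{9}$$

*In particular, $(\boldsymbol\xi,\mathbf y)=\mathbf 0$ is asymptotically stable.*

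*Proof.* Since $\dot\rho$ is bounded, $\rho$ grows at most linearly, so $\rho\|\mathbf y\|$ is at most a constant times $e^{-\beta t}\|\mathbf y(0)\|$. For small $\varepsilon$ we thus have $|\rho\tilde\psi|\le\frac12$ at all times. Then $\hat\psi>0$, and

$$\tilde{\boldsymbol\nu}=\frac{\rho\,(\tilde{\mathbf s}-\boldsymbol\nu\tilde\psi)}{1-\rho\tilde\psi}\qquad\text{satisfies}\qquad\|\tilde{\boldsymbol\nu}(t)\|\le C_1e^{-\beta t}\|\mathbf y(0)\|.\tag{10}$$

Fix a line and put $r=\|\mathbf x\|+\chi(0)+\kappa$. Let $r_0$ be the largest value of $r(0)$ for $\|\boldsymbol\xi(0)\|\le R$. Both $|\hat\chi|$ and $\|\mathbf u\|$ are at most $r-\kappa$. So (7) and (8) give, almost everywhere,

$$\dot r\le\|\mathbf p\|\le\big((r-\kappa)^2+2\kappa(r-\kappa)\big)\|\tilde{\boldsymbol\nu}\|\le r^2\|\tilde{\boldsymbol\nu}\|.$$

Integration yields $1/r(t)\ge1/r_0-C_1\varepsilon/\beta$. For $\varepsilon\le\beta/(2C_1r_0)$, it follows that $r\le2r_0$, and the solution exists for all $t\ge0$.

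By (8), $\delta$ now has a bound independent of the solution, so Lemma 1 applies with fixed $K$ and $\lambda$. Decrease $\lambda$, if necessary, so that $\lambda<\beta$. Variation of constants in (7), with $\|\mathbf p\|\le4r_0^2\|\tilde{\boldsymbol\nu}\|$, gives

$$\|\mathbf x(t)\|\le Ke^{-\lambda t}\Big(\|\mathbf x(0)\|+\int_0^te^{\lambda\sigma}\|\mathbf p(\sigma)\|\,d\sigma\Big)\le Ke^{-\lambda t}\Big(\|\mathbf x(0)\|+\frac{4r_0^2C_1}{\beta-\lambda}\|\mathbf y(0)\|\Big).$$

Combining these bounds for the $N$ lines with the decay of $\tilde{\mathbf c}$ proves (9). ∎

Some restriction on $\mathbf y(0)$ is unavoidable. Indeed, $\rho\hat\psi\to1$, so an estimate with $\hat\psi(0)<0$ must cross zero, where $\hat{\boldsymbol\nu}$ is undefined. However, for any $\mathbf y(0)$, the bound (10) holds from some time on. The last paragraph of the proof, started at that time, shows that every solution which exists and stays bounded on $[0,\infty)$ converges exponentially.

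Lemma 1 also applies to the plane observer.

**Proposition 1.** *Assumption 3 holds if $\boldsymbol\nu$ is bounded, $\inf\rho>0$, $\boldsymbol\Omega^T$ is persistently exciting, and $k_s>\sup\mathbf s^T\mathbf m$.*

*Proof.* Since $\dot\rho/\rho=\mathbf s^T\mathbf m$, system (4) takes the form (5) with

$$\mathbf u=\sqrt{k_\rho}\,\rho\tilde{\mathbf s},\quad z=\rho\tilde\psi,\quad\mathbf a=\sqrt{k_\rho}\,\boldsymbol\Omega^T,\quad k=k_s-\mathbf s^T\mathbf m,\quad\delta=0.\tag{11}$$

The coefficient $k$ lies between two positive constants. By Lemma 1, $\rho\mathbf y$ decays exponentially, and $1/\rho$ is bounded. ∎

## VI. Examples

The two examples below justify the form of Assumptions 2 and 3, and are not used in the proofs. In both, $\boldsymbol\omega=\mathbf 0$ and the camera keeps a constant distance from a single line. Thus $\mathbf X^T\boldsymbol\nu=0$, and Assumption 1 holds along every solution.

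### A. Pointwise Excitation

Let the camera circle the line with speed $\frac12e^{-t}$, and take $\hat{\boldsymbol\nu}=\boldsymbol\nu$ and $k_\chi=1$. Then $\|\mathbf a\|=\frac12e^{-t}$, so the inequality $\boldsymbol\nu^T\mathbf T\mathbf T^T\boldsymbol\nu>0$ displayed in [1, Thm. 1] always holds. If $\mathbf u(0)=\mathbf 0$, then $\|\mathbf u\|\le|z(0)|$, and therefore $|\dot z|\le\frac12e^{-t}|z(0)|$. Hence $|z(t)|\ge\frac12|z(0)|$ for all $t$, and a nonzero depth error does not tend to zero.

### B. An Unstable Plane Observer

Take $k_\rho=1$, and define

$$g=\frac{2\cos2t}{2-\sin2t},\qquad\theta=\sin t,\qquad\alpha=\dot\theta+(k_s+g)\sin\theta\cos\theta.$$

Since $\alpha(t+\pi)=-\alpha(t)$, there is a $2\pi$-periodic $\zeta$ with $\ddot\zeta=\alpha$. For $\eta>0$, let the camera position be

$$\big(\zeta(t),\ \eta\cos2t,\ \eta(2-\sin2t)\big).$$

The plane is $\mathbb R^2\times\{0\}$ and the line is $\mathbb R\times\{(0,2\eta)\}$. The motion is smooth and periodic, with $\rho\ge\eta$, $\|\mathbf T^T\boldsymbol\nu\|=2\eta$, and $\|\boldsymbol\Omega\|\ge4\eta$. Both observers are thus persistently excited.

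In the variables (11), the plane error obeys (5) with $k=k_s+g$ and $\mathbf a=(\alpha,-4\eta\cos2t,4\eta\sin2t)$. At $\eta=0$, substitution shows that this linear system has the solution

$$\mathbf u=(w\sin\theta,0,0),\qquad z=w\cos\theta,\qquad w(t)=\exp\Big(-\int_0^tk\sin^2\theta\Big).$$

The function $g$ has mean zero and the sign of $1-2\theta^2$. Since $|\theta|\le1$,

$$\int_0^{2\pi}g\sin^2\theta=\int_0^{2\pi}g\,\big(\sin^2\theta-\sin^2(1/\sqrt2)\big)<0.$$

So we can fix a small $k_s>0$ for which the eigenvalue $w(2\pi)$ of $\boldsymbol\Phi(2\pi,0)$ exceeds one. By continuity, the spectral radius still exceeds one for small $\eta>0$, and there is an unbounded solution.

The component $z$ of that solution is unbounded: $k$ has positive mean, so a bounded $z$ would give a bounded $\mathbf u$. By linearity, arbitrarily small initial errors of suitable sign then reach $z=1$, that is, $\hat\psi=0$. The cascade is not stable, although all the depth, sign, and excitation conditions hold.

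## VII. Conclusions

Under Assumptions 1–3, the stability of the cascade in [1] follows from one linear decay estimate, a scalar bound that excludes finite escape, and variation of constants. The argument treats constant and varying depths together. It gives an exponential rate on every bounded set of initial line errors when the initial plane error is small enough.

The same estimate gives a sufficient gain condition for the plane observer. The second example shows that some condition beyond excitation is needed there, but the exact range of stabilizing gains is not determined here.
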